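# The price of discontinuities in automatic differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation differentiates a continuous program for a constant multiple of its evaluation cost. We show that this principle does not extend to programs containing thresholds, argmax or ranks. We construct such programs, in $p$ variables and of cost $O(T)$, which are uniformly close to a linear function. Any randomized algorithm that reads the program and performs $C$ arithmetic operations and comparisons returns a direction whose expected squared cosine with the slope is $O((1+C/T)/p)$. Finite differences attain this bound at every budget, so the optimal overhead is of order $p$. No complexity assumption is used. We also prove that every continuous relaxation of these programs is about $p$ times more expensive than the programs themselves.

## 1 Introduction

Large models can be trained because a gradient costs about as much as a function value, whatever the number of variables [3]. Bolte and Pauwels [9] explained why automatic differentiation (AD) remains usable on programs that branch, provided that the computed function is continuous. They asked for an extension to discontinuous functions, with ranking and argmax in view.

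Many methods address such operations: straight-through rules [4], continuous relaxations [7, 16], random perturbations [6], score functions [26] and stochastic AD [1, 22]. One would like some method to do for discontinuous programs what backpropagation does for continuous ones. We prove that none can, in the model in which the cheap gradient principle is usually stated.

### 1.1 What does a jump cost?

**Surrogate gradients depend on the program:** Let $q$ round each coordinate of $x$ to $b$ binary digits, and consider $x\mapsto\langle a,q(x)\rangle$. For large $b$ this function is nearly linear, yet backpropagation returns $0$. The straight-through rule treats $q$ as the identity and returns $a$.

Now take an integer vector $k$ and a small $\delta>0$, and store only $w=k+\delta a$. Compute $2^b\langle w,q(x)\rangle$, subtract the nearest integer, and divide by $2^b\delta$. The function has not changed, but the straight-through rule now returns $a+k/\delta$.

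**A test for any notion of gradient:** There are several ways to define the gradient of a discontinuous function, and we need not choose among them. If $f$ is within a very small $\varepsilon$ of $\langle a,\cdot\rangle$ on a cube, a useful answer should point roughly along $a$.

When $\varepsilon=0$, backpropagation finds $a$ at almost every point with constant overhead, however the program branches [9, 21]. When $\varepsilon>0$, finite differences approximate $a$ with $2p$ evaluations. The question is whether an algorithm that sees the code can do better.

**Reading the code does not help:** In the following statement, cost is the number of arithmetic operations and comparisons on real numbers (Definition 1).

**Theorem 1 (Finite differences are optimal).** *There is a universal constant $c$ with the following property. Let $p\ge2$, let $0<\varepsilon<1$, and let $T\ge p\lceil\log_2(2\sqrt p/\varepsilon)\rceil$ be an integer. There exist a program $(w,x)\mapsto f_w(x)$ of cost at most $cT$, and a random pair $(w,a)\in\mathbb R^p\times\mathbb R^p$ with $1/2\le|a|\le2$, such that:*

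1. *$|f_w(x)-\langle a,x\rangle|\le\varepsilon$ for all $x\in[-1,1]^p$;*
2. *if a randomized algorithm of cost at most $C$ reads $w$ and returns $g\in\mathbb R^p$, then*
$$\mathbb E\cos^2(g,a)\le c\,\frac{1+C/T}{p}.\tag{1}$$

*For $1\le j\le p$, finite differences along $j$ coordinates cost $O(jT)$ and give $\mathbb E\cos^2(g,a)=j/p$.*

### 1.2 Contribution and related work

**The optimal overhead:** By Theorem 1, a constant correlation with the slope costs as much as $\Theta(p)$ evaluations. The bound is unconditional. It applies to biased, approximate and randomized methods, and it is sharp for every budget between $T$ and $pT$. To our knowledge, it is the first unconditional polynomial gap between evaluating a program and estimating its gradient in this model. Its source is Theorem 2, which limits an algorithm to the equivalent of $O(1+C/T)$ linear measurements of the slope.

**Continuous relaxations:** One might approximate the program by a continuous one and then apply the theory of [9]. Theorem 3 shows that this also costs a factor $p$, with no restriction on the Lipschitz constant of the approximation. Up to a logarithm, this remains true for relaxations that use exponentials and logarithms on numbers of at most exponential size.

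**Estimators and training:** Section 5 gives two consequences. The score function estimator has the optimal worst-case trade-off between cost and variance for differentiating through an argmax. A nearly quadratic loss, for which one exact gradient step would suffice, can require the work of $\Omega(p)$ evaluations to minimize.

**Related work:** The theorem of Baur and Strassen [3] was extended to Clarke subgradients of qualified programs by Kakade and Lee [17], and to conservative gradients in [8]. Both extensions concern locally Lipschitz functions. The hardness results of [8] concern several directional derivatives or several subgradients, and are relative to matrix multiplication or to NP.

Dimension-dependent lower bounds are well known for optimization with an oracle; see [12] and, recently, [19, 20]. They do not apply to an algorithm that can inspect and transform the program, as AD does.

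Unconditional bounds for real computation trees go back to Ben-Or [5]; for randomized trees see [11, 14]. The closest technique to ours is Grigoriev's [14], developed for exact membership in arrangements and polyhedra. He multiplies the tests along a path, examines the product near many vertices, and combines the Baur–Strassen theorem with a degree bound. Proposition 2 follows this strategy.

What is new is the passage from this algebraic information to a sharp statistical bound (Propositions 3 and 4), and its application to differentiation. We use the classical flatness of the fibres of a gradient map [15]. The polynomial densities that arise resemble those of the localization method [18]. Our example is inspired by homomorphic time-lock puzzles [23] and uses the folding networks of Telgarsky [25]. Theorem 3 rests on the Betti number bounds of Yao [27] and Basu [2].

**Notations.** The Euclidean norm is $|\cdot|$. We set $\hat g=g/|g|$, with $\hat 0=0$, and $\cos(g,a)=\langle\hat g,\hat a\rangle$. The letters $c,c'$ denote positive universal constants, which may change between statements. The density of $\mathcal N(0,t^2I_p)$ is $\gamma_t$. Proofs are given in the Appendix.

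## 2 Discontinuous programs and a quantized network

We use algebraic computation trees [5, 10], both for the program and for the algorithm that differentiates it.

**Definition 1 (Programs and cost).** A *program*, or *algorithm*, is a finite rooted tree. A value is an input coordinate, a real constant, or the result of an earlier operation on the current path. The nodes are of three kinds:

- an operation node applies $+,-,\times$ or $/$ to two values;
- a test node branches according to whether a value is negative, zero or positive;
- a leaf returns a list of values.

Division by zero never occurs. The *cost* is the depth of the tree. A *randomized algorithm* of cost at most $C$ is a random tree of depth at most $C$, independent of the input.

The tree and its constants may depend arbitrarily on the architecture being differentiated. Thus preprocessing the architecture and sampling random numbers are free.

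Fix integers $p\ge2$, $b\ge1$ and $T\ge pb$, and a number $0<\delta\le2^{-b-4}/p$. Set
$$\Lambda=\{0,\dots,2^T-1\}^p,\qquad m=T+b+\lceil\log_2p\rceil.$$
Let $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ otherwise. This number can be read from the argmax, or from the ranks, of the pair $(t,0)$.

**Definition 2 (Quantized network).** Define $q,N:\mathbb R\to\mathbb R$ by
$$r_0=t,\qquad r_j=r_{j-1}-2^{-j}\operatorname{sgn}r_{j-1},\qquad q(t)=t-r_b,$$
$$t_0=|t|,\qquad t_j=|t_{j-1}-2^{m-j}|,\qquad N(t)=t_{m+1}.$$
With $q$ applied coordinatewise, the *quantized network* is
$$f_w(x)=\frac{N\big(\frac34+2^b\langle w,q(x)\rangle\big)-\frac14}{2^b\delta}.$$

This is one neuron, with data $w$ and quantized weights $q(x)$, followed by a fixed ReLU network of width two.

**Proposition 1 (The network is nearly linear).** *The quantized network has cost $O(T)$. If $w=k+\delta a$ with $k\in\Lambda$ and $|a|\le4$, then*
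$$f_w(x)=\langle a,q(x)\rangle\qquad\text{for all }x\in\mathbb R^p.$$
*In particular, $|f_w(x)-\langle a,x\rangle|\le|a|\sqrt p\,2^{-b}$ on $[-1,1]^p$.*

An evaluation has to remove the integer part of a single number. The obvious way to recover $a$ removes the integer parts of $p$ numbers. We must show that no algorithm can share this work between the coordinates, even approximately.

## 3 What an algorithm can learn about the slope

**Theorem 2 (Boundedly many measurements per $T$ operations).** *Let $2\le p\le T$. There is $\delta_0=\delta_0(p,T)>0$ such that the following holds for $0<\delta\le\delta_0$. Let $k$ be uniform on $\Lambda$ and let $u\sim\mathcal N(0,I_p)$ be independent of $k$. If a randomized algorithm of cost at most $C$ reads $k+\delta u$ and returns $g$, then*
$$\mathbb E\langle\hat g,u\rangle^2\le1200\,(1+C/T).$$

For comparison, an observer who is shown $j$ coordinates of $u$ can achieve $\mathbb E\langle\hat g,u\rangle^2=j$.

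**Definition 3 (Hard data).** Take $\delta\le\min\{\delta_0,2^{-b-4}/p\}$. Let $k$ be uniform on $\Lambda$. Independently, let $a$ have law $\mathcal N(0,I_p/p)$ conditioned on $1/2\le|a|\le2$. The *hard data* are $w=k+\delta a$.

These are the data of Theorem 1. They satisfy (1) for every $b$ and every $T\ge pb$.

**Remark:** (a) The distinction between data and variables is inessential. Substitute $w=\delta^2v$ and regard $v$ as a variable. Moving $v$ within a unit ball changes $a$ by at most $\delta$. The network is then a single fixed program which, on this ball times the cube, is close to a linear function of $(v,x)$ with slope $(0,a)$. The same lower bound applies.

(b) Rounding to an integer of $\ell$ bits takes $O(\ell)$ operations and tests. Granting it at unit cost weakens the bounds by at most that factor. Unrestricted rounding is excluded, as is customary: together with unit-cost multiplication it solves NP-hard problems in polynomial time [24].

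### 3.1 Logarithmic rank

**Definition 4.** The *logarithmic rank* $\operatorname{lrk}H$ of a nonzero real polynomial $H$ is the maximal rank of $\nabla^2\log|H|$ on $\{H\ne0\}$.

**Examples:** The polynomial $u_1\cdots u_r$ has logarithmic rank $r$. The polynomial $\sum_{i\ge2}u_iu_1^i$ involves every variable, but has logarithmic rank at most $3$. It describes a measurement whose direction depends on an earlier measurement.

Let $H$ be the product of the polynomials tested along a path of an algorithm. When $H$ is magnified around a point of $\Lambda$, its logarithmic rank is usually small.

**Proposition 2 (Large rank is rare).** *Let $H_n$ be nonzero polynomials on $\mathbb R^p$, each computed with at most $\ell$ additions, subtractions and multiplications. Let $\delta_n\to0$ with $\delta_n>0$. Assume that, for each $k\in\Lambda$, positive multiples of $u\mapsto H_n(k+\delta_nu)$ converge coefficientwise to a nonzero polynomial $H^k$. Then, for every integer $r\ge0$, the proportion of $k\in\Lambda$ with $\operatorname{lrk}H^k>r$ is at most $2^{5\ell+p-rT}$.*

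### 3.2 Flat decompositions

**Definition 5.** A *flat decomposition of order $r$* consists of a $\sigma$-finite measure space $(S,\nu)$ and a measurable family $(L_s,Q_s)_{s\in S}$. Each $L_s\subset\mathbb R^p$ is an affine subspace of codimension at most $r$, called a leaf. Each $Q_s$ is a polynomial on $L_s$ of degree at most $r$. We require that, for all Borel $\psi\ge0$,
$$\int_{\mathbb R^p}\psi=\int_S\Big(\int_{L_s}\psi\,|Q_s|\Big)\,d\nu(s).\tag{2}$$

**Proposition 3 (Small rank gives large leaves).** *If $\operatorname{lrk}H\le r$, there is a flat decomposition of order $r$ such that every polynomial factor of $H$ is a nonzero constant on each leaf.*

The leaves are entire affine subspaces. This prevents the identity of a leaf from revealing much about a Gaussian point on it.

**Proposition 4 (Large leaves reveal little).** *Consider a flat decomposition of order $r\ge1$ and a measurable family of vectors with $|g_s|\le1$. Then*
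$$\int_S\int_{L_s}\langle g_s,u\rangle^2\,\gamma_1(u)\,|Q_s(u)|\,du\,d\nu(s)\le33\,r.$$

Neither of the last two propositions involves the degree of $H$, which may be exponential in the cost. This is why Theorem 2 loses no logarithmic factor.

## 4 Continuous relaxations

Assume in this section that $2^b\ge8\sqrt p$. The constant $\delta_0$ plays no role here, so one may take $\delta=2^{-b-4}/p$. Let $\mathcal B=[-1,2^T]^p\times[-1,1]^p$.

**Definition 6.** A *relaxation* is a continuous function $G:\mathcal B\to\mathbb R$ such that
$$|G(w,x)-f_w(x)|\le1/4$$
whenever $w=k+\delta a$ with $k\in\Lambda$ and $|a|\le2$, and $x\in[-1,1]^p$.

A *log-exp program of range $B$* is a sequence of operations $+,-,\times,\operatorname{relu},\exp,\log$ subject to two conditions on $\mathcal B$. All inputs, constants and results have absolute value at most $2^B$, and all arguments of logarithms are at least $2^{-B}$. Sigmoids and softmax are built from these operations.

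**Theorem 3 (Continuity costs a factor $p$).** *Let $G$ be a relaxation.*

1. *If a program in the sense of Definition 1 computes $G$ with cost $C$, then $C\ge c\,pT-c'p$.*
2. *If a log-exp program of range $B$ computes $G$ with $C\ge1$ operations, then $(C+p)\log(BC)\ge c\,pT$.*

*Conversely, some relaxation is computed with $O(pT)$ arithmetic and ReLU operations.*

With $b=O(\log p)$ and $T=pb$, a program of cost $O(p\log p)$ thus has no relaxation of cost $o(p^2\log p)$. In particular, replacing the thresholds by very steep ramps does not give a relaxation.

**Remark:** The proof also shows that $\{(w,x)\in\mathcal B:f_w(x)\ge1\}$ has $(p-1)$-th Betti number at least $2^{pT}$, although membership is decided at cost $O(T)$. For general semialgebraic sets, Gabrielov and Vorobjov [13] bound the cost from below using the logarithm of the $i$-th Betti number divided by $i+1$. Our example shows that this division is necessary.

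## 5 The lower bound at work

### 5.1 Differentiating through an argmax

Take $b=1$ and $T=p$. The network has cost $O(p)$, and its only discontinuous operations are $p$ binary argmax. Following the perturbation approach [6], set
$$F_w(x)=\mathbb E f_w(x+Z),\qquad Z\sim\mathcal N(0,I_p).$$
The function $F_w$ is smooth. The score function estimator of $\nabla F_w(0)$ is $f_w(Z)Z$.

**Corollary 1 (Cost and variance).** *Let a randomized algorithm of cost at most $C$ read the hard data $w$ and return $g$. Then*
$$\mathbb E\,\frac{|g-\nabla F_w(0)|^2}{|\nabla F_w(0)|^2}\ge1-c\,\frac{C+p}{p^2}.$$
*If $\mathbb E[g\mid w]=\nabla F_w(0)$, then $\mathbb E|g|^2\ge c'p^2/(C+p)$. The average of $j\le p$ score function estimators is unbiased, has cost $O(jp)$, and satisfies $\mathbb E|g|^2\le2p/j$.*

Thus, for a program of linear cost, any estimator that substantially improves on the zero vector has quadratic cost.

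### 5.2 Training

In the setting of Theorem 1, consider the loss $\mathcal L_w(x)=|x|^2-f_w(x)$ on $[-1,1]^p$. It is within $\varepsilon$ of $|x-a/2|^2-|a|^2/4$. One gradient step minimizes this quadratic, whose minimum is at most $-1/16$.

**Corollary 2 (Training is as hard as differentiating).** *If a randomized algorithm of cost at most $C$ reads $w$ and returns $x\in[-1,1]^p$, then*
$$\mathbb E\,\mathcal L_w(x)\ge-c\,\frac{1+C/T}{p}-\varepsilon.$$

This applies to every training procedure in the model, whether or not it forms gradient estimates.

## 6 Conclusion

The cheap gradient principle holds for a program that computes a linear function exactly. It fails, by the largest possible factor, for programs that compute one up to arbitrarily small jumps. A general extension of the theory of [9] to ranking and argmax therefore cannot keep the efficiency of backpropagation. Efficient methods have to rely on additional structure in the program.

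Our results are worst-case statements about architectures, in unit-cost real arithmetic. They are not bounds on bit complexity. Two further limitations concern Theorems 1 and 2: the threshold $\delta_0$ comes from a compactness argument and is not explicit, and the algorithm may not call transcendental functions. Theorem 3 has explicit parameters and covers exponentials and logarithms. We do not know whether Theorem 2 can be strengthened in the same two ways.

## References

[1] G. Arya, M. Schauer, F. Schäfer, C. Rackauckas. Automatic differentiation of programs with discrete randomness. NeurIPS, 2022.

[2] S. Basu. On bounding the Betti numbers and computing the Euler characteristic of semi-algebraic sets. *Discrete Comput. Geom.* 22, 1999.

[3] W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.

[4] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

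[5] M. Ben-Or. Lower bounds for algebraic computation trees. STOC, 1983.

[6] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach. Learning with differentiable perturbed optimizers. NeurIPS, 2020.

[7] M. Blondel, O. Teboul, Q. Berthet, J. Djolonga. Fast differentiable sorting and ranking. ICML, 2020.

[8] J. Bolte, R. Boustany, E. Pauwels, B. Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. ICLR, 2023.

[9] J. Bolte, E. Pauwels. A mathematical model for automatic differentiation in machine learning. NeurIPS, 2020.

[10] P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[11] P. Bürgisser, M. Karpinski, T. Lickteig. On randomized semi-algebraic test complexity. *J. Complexity* 9, 1993.

[12] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* 61, 2015.

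[13] A. Gabrielov, N. Vorobjov. On topological lower bounds for algebraic computation trees. *Found. Comput. Math.* 17, 2017.

[14] D. Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. *Discrete Comput. Geom.* 21, 1999.

[15] P. Hartman, L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81, 1959.

[16] E. Jang, S. Gu, B. Poole. Categorical reparameterization with Gumbel-softmax. ICLR, 2017.

[17] S. Kakade, J. Lee. Provably correct automatic subdifferentiation for qualified programs. NeurIPS, 2018.

[18] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 1995.

[19] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[20] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

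[21] W. Lee, H. Yu, X. Rival, H. Yang. On correctness of automatic differentiation for non-differentiable functions. NeurIPS, 2020.

[22] A. Lew, M. Huot, S. Staton, V. Mansinghka. ADEV: sound automatic differentiation of expected values in probabilistic programs. POPL, 2023.

[23] G. Malavolta, S. A. K. Thyagarajan. Homomorphic time-lock puzzles and applications. CRYPTO, 2019.

[24] A. Schönhage. On the power of random access machines. ICALP, 1979.

[25] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[26] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

[27] A. Yao. Decision tree complexity and Betti numbers. *J. Comput. System Sci.* 55, 1997.

## A Auxiliary results

We use four published results. A *circuit* means a sequence of additions, subtractions and multiplications, with arbitrary constants.

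**(F1) Cheap gradients** [3]. If a circuit with $\ell$ operations computes $H$, then a circuit with at most $5\ell$ operations computes $H$ and $\nabla H$.

**(F2) Bézout's inequality** [10, Chapter 8]. A system of equations that are affine in the values of a circuit with $\ell$ operations has at most $2^\ell$ isolated complex solutions. Indeed, each operation adds one unknown and one equation of degree at most two.

**(F3) Yao's bound** [27]. An algebraic computation tree deciding membership in a compact set $K\subset\mathbb R^n$ has depth at least $c\log\beta_i(K)-c'n$, for every nonzero Betti number $\beta_i(K)$.

**(F4) Basu's bound** [2]. Let $K\subset\mathbb R^n$ be defined by conjunctions and disjunctions of non-strict inequalities involving $s$ polynomials of degree at most $d$. Then the sum of its Betti numbers is at most $(csd)^n$.

We also need an elementary inequality of Remez type.

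**Lemma 1.** *Let $A=131$, let $r\ge1$, and let $J\subset[0,3]$ be an interval of length $|J|\ge1/4$. Every real polynomial $R$ of degree at most $r$ satisfies*
$$|R(1)|\le\frac{A^r}{|J|}\int_J|R|.$$

**Proof.** Put $h=|J|/(r+1)$. Interpolate $R$ at $t,t+h,\dots,t+rh$, where $t\in[\min J,\min J+h]$. At the point $1$, the $j$-th Lagrange polynomial has absolute value at most
$$\frac{3^r}{h^r\,j!\,(r-j)!}\le\Big(\frac6{|J|}\Big)^r\frac{(r+1)^r}{r!}\le(24e)^r.$$
Hence $|R(1)|\le(24e)^r\sum_{j=0}^r|R(t+jh)|$. Average over $t$, and use $r+1\le2^r$ and $48e<131$. $\square$

## B Proofs of the propositions

**Proof of Proposition 1.** The cost is $O(pb+m)=O(T)$. Since $q(t)=\sum_{j=1}^b2^{-j}\operatorname{sgn}r_{j-1}$, we have $2^bq(t)\in\mathbb Z$ and $|q(t)|<1$. If $|t|\le1$, induction gives $|r_j|\le2^{-j}$, so $|q(t)-t|\le2^{-b}$.

Now let $|t|\le2^m$. For $j\le m$, the number $t_j$ lies in $[0,2^{m-j}]$ and is at the same distance as $t$ from $\mathbb Z+\frac12$. Therefore $N(t)=\operatorname{dist}(t,\mathbb Z+\frac12)$.

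In $f_w(x)$, the argument of $N$ is $\frac34+n+\sigma$, where
$$n=2^b\langle k,q(x)\rangle\in\mathbb Z,\qquad \sigma=2^b\delta\langle a,q(x)\rangle\in[-\tfrac14,\tfrac14].$$
Its absolute value is at most $1+2^bp(2^T-1)\le2^m$. So $N$ returns $\frac14+\sigma$, which gives the identity. The estimate follows from the Cauchy–Schwarz inequality. $\square$

**Proof of Proposition 2.** The matrix $\nabla^2\log|H^k|$ is symmetric, with entries in the field $\mathbb R(u)$. If its rank is $j$, it has a nonzero principal minor of order $j$.

Fix $I\subset\{1,\dots,p\}$ with $|I|=j\ge1$, and fix the coordinates $k_{I^c}$. Let $\mathcal K$ be the set of points of $\Lambda$ with these coordinates for which the principal minor indexed by $I$ is nonzero. We claim that $|\mathcal K|\le2^{5\ell}$.

For $k\in\mathcal K$, consider the rational map from $\mathbb C^p$ to $\mathbb C^p$ given by
$$u\longmapsto\Big(\big(\partial_iH^k/H^k\big)_{i\in I},\ u_{I^c}\Big).$$
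Its Jacobian determinant is, up to sign, the chosen minor. The set where $H^k$ and this minor are both nonzero therefore has an image containing a nonempty Zariski open set.

Choose $(\xi,v)$ in the intersection of these finitely many images. For every $k\in\mathcal K$, the system
$$\partial_iH^k-\xi_iH^k=0\quad(i\in I),\qquad u_{I^c}=v,$$
then has a nondegenerate complex solution.

The degrees of the $H_n$ are bounded, and nondegenerate solutions persist under small changes of the coefficients. So, for large $n$, the single system
$$\delta_n\partial_iH_n(w)-\xi_iH_n(w)=0\quad(i\in I),\qquad w_{I^c}=k_{I^c}+\delta_nv,$$
has an isolated solution $w=k+O(\delta_n)$ for each $k\in\mathcal K$. These solutions are distinct. By (F1) and (F2), there are at most $2^{5\ell}$ of them, which proves the claim.

There are $2^{jT}$ choices of $k_I$. The proportion of $k$ with $\operatorname{lrk}H^k=j$ is thus at most $\binom pj2^{5\ell-jT}$. Summing over $j>r$ gives the result. $\square$

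**Proof of Proposition 3.** Let $\rho=\operatorname{lrk}H$ and $\Gamma=\nabla H/H$. Let $\Omega$ be the nonempty Zariski open set where $H\ne0$ and $D\Gamma$ has rank $\rho$. For $u\in\Omega$, set $L(u)=u+\ker D\Gamma(u)$.

*The leaves are flat and entire.* By the constant rank theorem, $\Gamma$ maps a small neighbourhood of $u$ submersively onto a manifold $\mathcal M$ of dimension $\rho$. Since $D\Gamma$ is symmetric, the tangent space of the local fibre through $u$, at any of its points $v$, is
$$\ker D\Gamma(v)=(\operatorname{im}D\Gamma(v))^\perp=(T_{\Gamma(u)}\mathcal M)^\perp.$$
This space does not depend on $v$. Hence, near $u$, the fibre is an open subset of $L(u)$.

It follows that the polynomial identity $\nabla H=H\,\Gamma(u)$ holds on all of $L(u)$. The restriction $h$ of $H$ to any line in $L(u)$ satisfies $h'=\lambda h$ for a constant $\lambda$. Being a polynomial, $h$ is constant. So $H$ is a nonzero constant on $L(u)$, and so is each of its factors.

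The map $\Gamma$ is also constant on $L(u)$. Comparing dimensions gives
$$L(v)=L(u)\qquad\text{for all }v\in L(u)\cap\Omega.\tag{3}$$

*The densities are polynomial.* Fix $u\in\Omega$. In the affine space through $u$ orthogonal to $L(u)$, take a neighbourhood $\Sigma\subset\Omega$ of $u$. If $\Sigma$ is small enough, each $L(s)$ with $s\in\Sigma$ is transverse to that affine space. Moreover, its direction has an orthonormal basis, written as the columns of $M(s)$, that depends smoothly on $s$. Define
$$\Phi(s,y)=s+M(s)y,\qquad(s,y)\in\Sigma\times\mathbb R^{p-\rho}.$$

The Jacobian matrix of $\Phi$ has $\rho$ columns that are affine in $y$. Its other columns do not depend on $y$. Its determinant is therefore a polynomial $Q_s$ on $L(s)$ of degree at most $\rho$, and it is nonzero at $y=0$.

By (3) and transversality, $\Phi$ is injective on $\Phi^{-1}(\Omega)$. The complement of this set is null, because each $L(s)\setminus\Omega$ is a proper algebraic subset of $L(s)$. The image
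$$U=\bigcup_{s\in\Sigma}L(s)\cap\Omega$$
is a $\sigma$-compact neighbourhood of $u$.

Cover $\Omega$ by countably many such sets $U_i$, with transversals $\Sigma_i$, and put $S_i=\Sigma_i\setminus\bigcup_{j<i}U_j$. By (3), the sets $L(s)\cap\Omega$ with $s\in\bigsqcup_iS_i$ partition $\Omega$. Equip each $S_i$ with $\rho$-dimensional Lebesgue measure. Since $\Omega$ has full measure, the area formula gives (2). $\square$

**Proof of Proposition 4.** By (2), the measure $\gamma_1(u)|Q_s(u)|\,du\,d\nu(s)$ is a probability law for the pair $(s,u)$. Let $z_s$ be the point of $L_s$ nearest to the origin. Let $V_s$ be the direction of $L_s$ and $\rho_s$ its codimension.

Let $e_s\in V_s$ be the normalized projection of $g_s$ onto $V_s$, with $e_s=0$ if this projection vanishes. Put $\tau=\langle e_s,u\rangle$. The Cauchy–Schwarz inequality gives
$$\langle g_s,u\rangle^2\le|z_s|^2+\tau^2.\tag{4}$$

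*Across the leaves.* For $t>0$, define
$$\mu_t(s)=\int_{L_s}\gamma_t|Q_s|=(2\pi t^2)^{-\rho_s/2}\,e^{-|z_s|^2/(2t^2)}\;\mathbb E_Y|Q_s(z_s+tY)|,$$
where $Y$ is standard Gaussian on $V_s$. By (2), $\int\mu_t\,d\nu=1$ for every $t$. Apply Lemma 1 to $t\mapsto Q_s(z_s+tY)$ on $[2,3]$. This yields
$$\int_2^3\mu_t(s)\,dt\ge(3A)^{-r}e^{3|z_s|^2/8}\mu_1(s).$$
Integrating in $s$, we obtain
$$\mathbb E\,e^{3|z_s|^2/8}\le(3A)^r.\tag{5}$$

*Along a leaf.* Suppose that $e_s\ne0$. Condition on $s$ and on the component of $u$ orthogonal to $e_s$. Then $\tau$ has density proportional to $|R(\tau)|e^{-\tau^2/2}$, for a polynomial $R$ of degree at most $r$.

For $t\in[1/4,1/2]$, a change of variable gives
$$\int|R(t\tau)|e^{-\tau^2/8}\,d\tau\le4\int|R(\tau)|e^{-\tau^2/2}\,d\tau.$$
By Lemma 1, $|R(\tau)|$ is at most $A^r$ times the average of $|R(t\tau)|$ over these $t$. Hence
$$\mathbb E\,e^{3\tau^2/8}\le4A^r\le(4A)^r.\tag{6}$$
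The same bound is immediate when $e_s=0$.

By (4), (5), (6) and Jensen's inequality,
$$\mathbb E\langle g_s,u\rangle^2\le\tfrac83\,r\log(12A^2)\le33\,r.\qquad\square$$

## C Lower bounds for differentiation

**Proof of Theorem 2.** By conditioning on the random tree, we may assume that the algorithm is deterministic. For $C\ge pT$, the bound follows from $\mathbb E|u|^2=p$. This leaves finitely many integers $C$, and we fix one of them.

Suppose that no $\delta_0$ works. Then there are $\delta_n\to0$ and trees $\mathcal A_n$ of depth at most $C$ whose outputs $g_n$ violate the bound. After passing to a subsequence, these trees differ only in their constants. They have at most $3^C$ paths. Every further extraction below concerns finitely many paths and points of $\Lambda$.

*Step 1: one polynomial per path.* Along a path $\pi$, write each value as a quotient of two polynomials in the input, using the usual rules for fractions. This takes at most $4C$ operations without division.

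The denominators do not vanish at any input that follows $\pi$. After extraction, whether each of these polynomials is identically zero does not depend on $n$. We discard the paths with an identically zero denominator, since no input follows them.

Consider the numerators and denominators of the tested values and of the $p$ output coordinates. Call those that are not identically zero the *factors* of $\pi$, and let $H_{\pi,n}$ be their product. There are at most $2(C+p)$ factors. Thus $H_{\pi,n}$ has a circuit with at most $6(C+p)$ operations.

*Step 2: magnification.* For each $k\in\Lambda$ and each factor $h_n$, write
$$h_n(k+\delta_nu)=\lambda_n\tilde h_n(u),$$
where $\lambda_n>0$ and the coefficient vector of $\tilde h_n$ has norm one. Degrees are bounded, so we may assume that $\tilde h_n$ converges to a nonzero polynomial. Let $H_\pi^k$ be the product of these limits over the factors of $\pi$.

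Set $r=\lceil33(C+p)/T\rceil$. Call $k$ *good* if $\operatorname{lrk}H_\pi^k\le r$ for every $\pi$. By Proposition 2, the proportion of points that are not good is at most
$$3^C\,2^{30(C+p)+p-rT}\le2^{32(C+p)-rT}\le2^{-p}.$$
They contribute at most $p2^{-p}\le1$ to $\mathbb E\langle\hat g_n,u\rangle^2$.

*Step 3: the limiting algorithm.* Fix a good $k$. At a point $u$ with $H_\pi^k(u)\ne0$, assign a sign to each test of $\pi$. This sign is zero if the numerator is identically zero. Otherwise it is the sign of the limiting numerator divided by the limiting denominator.

Let $\mathcal C_\pi$ be the set of such $u$ for which all these signs agree with the branches of $\pi$. For almost every $u$ and all large $n$, the input $k+\delta_nu$ follows $\pi$ exactly when $u\in\mathcal C_\pi$. The sets $\mathcal C_\pi$ therefore partition $\mathbb R^p$ up to null sets.

On the path $\pi$, each output coordinate that is not identically zero has the form
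$$\kappa_{i,n}\,\tilde h_{i,n}(u)/\tilde d_{i,n}(u),$$
where $\kappa_{i,n}>0$ and $\tilde h_{i,n},\tilde d_{i,n}$ are normalized factors. Extract once more so that the ratios $\kappa_{i,n}/\max_j\kappa_{j,n}$ converge. At least one limit equals $1$, unless the output is identically zero, in which case $\hat g_n=0$.

It follows that $\hat g_n$ converges almost everywhere on $\mathcal C_\pi$ to a vector $\bar g_\pi(u)$ of norm at most one. Both this vector and membership in $\mathcal C_\pi$ depend only on the values at $u$ of the limiting factors of $\pi$.

*Step 4: gluing the leaves.* Apply Proposition 3 to each $H_\pi^k$. By Step 3, each leaf is either contained in $\mathcal C_\pi$ or disjoint from it. In the first case $\bar g_\pi$ is constant on the leaf.

Keep the leaves contained in $\mathcal C_\pi$, and take the disjoint union of their parameter spaces over all $\pi$. Summing (2) for the functions $\psi\mathbf 1_{\mathcal C_\pi}$ shows that the result is a flat decomposition of order $r$. By dominated convergence and Proposition 4,
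$$\lim_n\mathbb E\big[\langle\hat g_n,u\rangle^2\mid k\big]\le33\,r.$$

Since $T\ge p$, we have $r\le34+33C/T$. Hence
$$\limsup_n\mathbb E\langle\hat g_n,u\rangle^2\le1123+1089\,C/T.$$
This contradicts the choice of the trees $\mathcal A_n$. $\square$

**Proof of Theorem 1.** We first prove (1) for the hard data, for any $b$. Let $u\sim\mathcal N(0,I_p)$. Markov's inequality and the Chernoff bound give
$$\mathbb P(|u|^2>4p)\le\tfrac14,\qquad\mathbb P(|u|^2<p/4)\le(e^{3/4}/4)^{p/2}<0.53.$$
The event $p/4\le|u|^2\le4p$ therefore has probability at least $1/5$.

On this event, $a=u/\sqrt p$ satisfies $\cos^2(g,a)\le4\langle\hat g,u\rangle^2/p$. Apply Theorem 2 with $\delta/\sqrt p$ in place of $\delta$, and condition on the event. We obtain
$$\mathbb E\cos^2(g,a)\le24000\,(1+C/T)/p.$$

Now take $b=\lceil\log_2(2\sqrt p/\varepsilon)\rceil$. Proposition 1 gives the cost of the program and assertion 1. It also gives, for each coordinate vector $e_i$,
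$$f_w(e_i)-f_w(-e_i)=2(1-2^{-b})\,a_i.$$
Thus $g=(a_1,\dots,a_j,0,\dots,0)$ is computed at cost $O(jT)$. By symmetry, $\mathbb E\cos^2(g,a)=j/p$. $\square$

**Proof of Corollary 1.** Here $f_w(x)=\frac12\sum_ia_i\operatorname{sgn}x_i$, so $\nabla F_w(0)=a/\sqrt{2\pi}$. For any vectors $g$ and $v$, we have $|g-v|^2\ge|v|^2(1-\cos^2(g,v))$. The first inequality now follows from (1) with $T=p$.

If $g$ is unbiased, then
$$\frac1{4\sqrt{2\pi}}\le\mathbb E\langle g,a\rangle\le2\,\big(\mathbb E|g|^2\big)^{1/2}\big(\mathbb E\cos^2(g,a)\big)^{1/2}.$$
The second inequality again follows from (1).

Finally, the signs of the coordinates of $Z$ are independent of each other and of the absolute values. Hence, conditionally on $w$, the vector $f_w(Z)Z$ has mean $a/\sqrt{2\pi}$ and second moment $p|a|^2/4\le p$. An average of $j\le p$ independent copies has second moment at most $p/j+1\le2p/j$. $\square$

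**Proof of Corollary 2.** Minimizing over the length of $x$ gives
$$|x|^2-\langle a,x\rangle\ge-\tfrac14|a|^2\cos^2(x,a)\ge-\cos^2(x,a).$$
Apply Theorem 1 with $g=x$. $\square$

## D The topology of relaxations

**Lemma 2.** *In the setting of Section 4, let $\tilde G:\mathcal B\to\mathbb R$ be within $1/2$ of $f$ at the points specified in Definition 6. Then $K=\{\tilde G\ge1\}$ satisfies $\beta_{p-1}(K)\ge2^{pT}$.*

**Proof.** For $k\in\Lambda$, Proposition 1 gives $f_k=0$, so $\tilde G(k,x)\le1/2$ for all $x$. The projection $(w,x)\mapsto w$ therefore maps $K$ into $\mathbb R^p\setminus\Lambda$.

If $|a|=2$, the same proposition gives
$$f_{k+\delta a}(a/2)\ge2-2\sqrt p\,2^{-b}\ge7/4.$$
So $a\mapsto(k+\delta a,a/2)$ maps the sphere $\{|a|=2\}$ continuously into $K$. Its projection is the sphere of radius $2\delta<1/2$ centred at $k$.

These $2^{pT}$ spheres form a basis of $H_{p-1}(\mathbb R^p\setminus\Lambda)$. Their lifts are therefore independent in $H_{p-1}(K)$. $\square$

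**Proof of Theorem 3.** *Assertion 1.* Since $G$ is continuous, $K=\{G\ge1\}\subset\mathbb R^{2p}$ is compact. Membership in $K$ is decided at cost $C+O(p)$, by testing membership in $\mathcal B$ and then evaluating $G$. Lemma 2 and (F3) give the bound.

*Assertion 2.* The size of the inputs forces $B\ge T\ge p$, and we may assume that $B$ is an integer. Put $D=(B+3)(C+1)$.

We approximate $\exp$ on $(-\infty,B+1]$ and $\log$ on $[2^{-B-1},2^{B+1}]$, each within $2^{-D}$, by continuous piecewise polynomials with $O(D)$ pieces of degree $O(D)$. For $\exp$, use Taylor polynomials on the unit intervals of $[-D,B+1]$. For $\log$, use Taylor polynomials about the midpoints of dyadic intervals. In both cases, correct each piece by an affine function so that it is exact at its endpoints, and extend by constants outside the range.

Substitute these approximations in the program, and let $\tilde G$ be the result. Within distance $2^{-B-1}$ of its exact arguments, each original operation is $2^{B+2}$-Lipschitz for the maximum norm. By induction, the error after $j$ operations is at most
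$$2^{(B+3)j-D}\le2^{-B-3}.$$
Thus $|\tilde G-G|\le1/4$, and Lemma 2 applies to $K=\{\tilde G\ge1\}$.

All intermediate results are continuous functions of the input. Recording them gives a homeomorphism from $K$ onto a subset of $\mathbb R^{2p+C}$. This subset is defined by conjunctions and disjunctions of non-strict inequalities, involving $O(CD+p)$ polynomials of degree $O(D)$. By (F4),
$$2^{pT}\le(BC)^{O(C+p)},$$
which is the assertion.

*The converse.* Consider
$$G(w,x)=\sum_{i=1}^p\frac{N(\frac34+w_i)-\frac14}{\delta}\,x_i.$$
This function is continuous and is computed with $O(pT)$ arithmetic and ReLU operations. For $w=k+\delta a$ with $|a|\le2$, it equals $\langle a,x\rangle$. By Proposition 1, it differs from $f_w(x)$ by at most $2\sqrt p\,2^{-b}\le1/4$, so it is a relaxation. $\square$
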